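\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\p}{\mathfrak{p}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\Iw}{\mathsf{H}}
\newcommand{\fin}{\hfill$\blacksquare$\smallskip}

\begin{document}

\title{Riemannian Gaussian barycentres are efficient,\\ uniformly in dimension and scale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Rao-Fisher metric of the Riemannian Gaussian model induces a generalised Mahalanobis distance. This paper proves that this distance gives the actual error of the Riemannian barycentre, at sample sizes which depend neither on the dimension nor on the scale. On any simply-connected symmetric space of non-positive curvature and dimension $D$, the mean square Mahalanobis error of the barycentre of $N\geq 3$ independent Riemannian Gaussian observations lies between $D/N$ and $(1+CN^{-1/2}\log N)\,D/N$, where $C$ is an absolute constant. For $N=2$, no bound uniform in the scale holds unless the space is Euclidean. On spaces of non-compact type, the result is then used to solve the minimax problem for location under arbitrary isotropic noise. For every $N\geq 2$, the minimax risk equals the minimax risk of equivariant estimators with one more observation. In the limiting Mahalanobis distance, the minimax mean square error obeys the same two bounds, with $N+1$ in place of $N$. Thus, on these spaces, two observations give a confidence ball of fixed radius, however large the noise.
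\end{abstract}

\section{Introduction}

Let $M$ be a simply-connected Riemannian symmetric space of non-positive curvature, such as a hyperbolic space or a space of covariance matrices, and let $D=\dim M$. The Riemannian Gaussian model on $M$ consists of the densities~\cite{said2}
\begin{equation}\label{eq:gauss}
p(x|\bar x,\sigma)=Z^{-1}(\sigma)\exp\left[-\frac{d^2(x,\bar x)}{2\sigma^2}\right]\qquad \bar x\in M,\ \sigma>0
\end{equation}
The maximum likelihood estimator of $\bar x$, given independent observations $x_1,\ldots,x_N$, is their barycentre $\hat x$. This is the unique minimiser of $\sum_i d^2(\cdot,x_i)$.

Said, Bombrun and Berthoumieu~\cite{warp} found that the Rao-Fisher metric of (\ref{eq:gauss}) is a multiply-warped metric. By restricting it to a fixed value of $\sigma$, they obtained a generalised Mahalanobis distance $d(\cdot,\cdot|\sigma)$ on $M$, and they proposed this geometry as a basis for statistical inference. In Euclidean space, the statistical meaning of the Mahalanobis distance is the identity
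\begin{equation}\label{eq:euclid}
\E\, d^2(\hat x,\bar x|\sigma)=D/N
\end{equation}
which holds in every dimension, at every scale, and for every sample size. The question studied here is how much of (\ref{eq:euclid}) survives in a curved space.

When $M$ and $\sigma$ are fixed and $N\to\infty$, the central limit theorem for barycentres~\cite{bp} gives an asymptotic form of (\ref{eq:euclid}). Chen~\cite{chen} obtains root-$N$ rates, up to logarithms, for radial models on a fixed symmetric space. These results do not cover a sample which is small in comparison with $D$, as is usual for large covariance matrices. The known dimension-free bound is
\begin{equation}\label{eq:variance}
\E\,d^2(\hat x,\bar x)\leq \E\,d^2(x_1,\bar x)/N
\end{equation}
It is due to Le Gouic, Paris, Rigollet and Stromme~\cite{lprs}, and was recently proved in all CAT(0) spaces by Boukhateb, Brunel and Stromme~\cite{bbs}. However, (\ref{eq:variance}) takes no advantage of negative curvature, whose favourable effect appears in Pennec's expansion for concentrated distributions~\cite{pennec}. For the model (\ref{eq:gauss}), on a space without Euclidean factor, its right-hand side grows like $\sigma^4$, whereas the error predicted by (\ref{eq:euclid}) stays bounded.

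The main result, Theorem \ref{th:main} of Section \ref{sec:main}, is that (\ref{eq:euclid}) holds up to a factor $1+CN^{-1/2}\log N$, for every $N\geq3$. The constant $C$ is the same for all spaces and all scales. The theorem also bounds the difference between the barycentre and its linear approximation, with the same uniformity.

The proof occupies Sections \ref{sec:levels} to \ref{sec:linear}. Its central observation is that the Hessian of the squared distance is non-negative on any pair of vectors from the same Weyl chamber. As a consequence, every truncation of the error of the barycentre, within its chamber, still has likelihood at least that of the true location. The error can therefore be cut into pieces, and each piece can be controlled on a flag manifold of the appropriate dimension. Section \ref{sec:example} works out the result for covariance matrices.

Section \ref{sec:minimax} removes the Gaussian assumption, on spaces of non-compact type. Theorem \ref{th:minimax} gives an exactly minimax estimator under arbitrary isotropic noise, for each $N\geq2$. It shows that equivariance costs exactly one observation, and it evaluates the minimax mean square error uniformly in the dimension. The resulting confidence balls of fixed radius have no Euclidean counterpart, in line with Dantzig's impossibility theorem~\cite{dantzig}.

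Several ideas are borrowed. Bounding a likelihood by nets and affinities goes back to Le Cam~\cite{lecam}, and the truncation argument is modelled on that of elliptic regularity theory~\cite{stampacchia}. Strong geodesic convexity of a sample likelihood was used for matrix and tensor normal models in~\cite{forw}. Inequality (\ref{eq:sc}) below is self-concordance in the sense of~\cite{bach}, and self-concordance of the squared distance was established, in a different form, in~\cite{hnw}. The boundary model used throughout is Furstenberg's~\cite{furstenberg}. Estimation in this model was studied by McCullagh~\cite{mccullagh} for the hyperbolic plane, and by Fl\"uge and Ruh~\cite{fluge}. The form of the best equivariant estimator is classical (see~\cite{mh} for manifolds), as is the use of a solvable subgroup to obtain a minimax estimator~\cite{js}.

\section{Background on symmetric spaces}\label{sec:back}

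Let $Q$ be the metric of $M$, and let $Q^\sigma$ be the Fisher information metric of (\ref{eq:gauss}) for $\bar x$, at fixed $\sigma$. Its Riemannian distance is $d(\cdot,\cdot|\sigma)$. The space $M$ is the product of a Euclidean space and of irreducible spaces of non-compact type. The model, the barycentre and $Q^\sigma$ all split along this product. When $M$ is Euclidean or irreducible, one has~\cite{warp}
\begin{equation}\label{eq:beta}
Q^\sigma=\beta^2(\sigma)\,Q\qquad \beta^2(\sigma)=\E\,d^2(x,\bar x)/(\sigma^4D)
\end{equation}

Assume for the rest of this section that $M$ is of non-compact type. The following facts are in~\cite{helgason,gga}. Write $M=G/K$, where $G$ is the identity component of the isometry group and $K$ fixes a point $o$. Let $\mathfrak g=\mathfrak k+\p$ be the Cartan decomposition, with involution $\theta$. Identify $\p$ with $T_oM$, with scalar product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Fix a maximal abelian subspace $\mathfrak a\subset\p$ and a closed Weyl chamber $\mathcal C\subset\mathfrak a$. Sums and products over $\alpha$ run over the positive roots, whose multiplicities are $m_\alpha$. Roots are identified with vectors, and $2\rho=\sum m_\alpha\alpha$. Each $X\in\p$ is $\Ad(k)H$, with $k\in K$ and a unique $H\in\mathcal C$. In these coordinates, the volume of $M$ has density proportional to $\prod\sinh^{m_\alpha}\alpha(H)$.

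Let $G=K\mathsf{A}\mathsf{N}$ be the Iwasawa decomposition, and define $\Iw(g)\in\mathfrak a$ by $g\in K\exp(\Iw(g))\mathsf N$. The Furstenberg boundary $\mathcal B$ is the quotient of $G$ by the minimal parabolic subgroup containing $\mathsf{AN}$. Its base point is denoted $\xi_0$. For $x\in M$, there is a unique probability measure $\nu_x$ on $\mathcal B$ which is invariant under the stabiliser of $x$. The density $\Pi(x,\cdot)=d\nu_x/d\nu_o$ is the Poisson kernel,
\begin{equation}\label{eq:poisson}
\Pi(g\cdot o,k\cdot\xi_0)=\exp\left[-2\rho(\Iw(g^{-1}k))\right]
\end{equation}
The function $-\log\Pi(\cdot,k\cdot\xi_0)$ is $|2\rho|$ times the Busemann function of the ray $k\exp(t\rho)\cdot o$. In particular, it is convex and Lipschitz.

The family $(\nu_x)$ will be called the boundary model. Its Fisher metric is denoted $Q^\infty$, with distance $d(\cdot,\cdot|\infty)$. If $M$ is irreducible, taking the trace gives $Q^\infty=(|2\rho|^2/D)\,Q$. A random point of $M$ is called isotropic about $\bar x$ if its law is invariant under the stabiliser of $\bar x$ in $G$.

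\begin{proposition}\label{prop:boundary}
(i) If $x$ is isotropic about $\bar x$, and $\xi$ is drawn from $\nu_x$, then $\xi$ has law $\nu_{\bar x}$.

(ii) $Q^\sigma\geq Q^\infty$, and $Q^\sigma\to Q^\infty$ as $\sigma\to\infty$.

(iii) Points $x_\sigma$ with density $p(\cdot|o,\sigma)$ can be coupled with a point $\xi$ of law $\nu_o$ so that, as $\sigma\to\infty$,
$$\log p(x_\sigma|y,\sigma)-\log p(x_\sigma|o,\sigma)\longrightarrow\log\Pi(y,\xi)$$
in probability, locally uniformly in $y$.
\end{proposition}
\textbf{Proof\,:} for (i), the law of $\xi$ is invariant under the stabiliser of $\bar x$. For the rest, write $x_\sigma=k\exp(H)\cdot o$ and $\xi=k\cdot\xi_0$, with $k$ uniform and independent of $H$. The law of $H$ is the normal law with mean $2\sigma^2\rho$ and covariance $\sigma^2\mathrm{Id}$, reweighted by $\mathbf 1_{\mathcal C}\prod(1-e^{-2\alpha})^{m_\alpha}$. This weight is at most $1$, and tends to $1$ in probability. Hence $H/\sigma^2\to2\rho$ in mean square. Applied to each irreducible factor, this gives the limit in (ii). It also gives (iii), since the left-hand side there equals
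$$\left(d(x_\sigma,o)-d(x_\sigma,y)\right)\left(d(x_\sigma,o)+d(x_\sigma,y)\right)/2\sigma^2$$
and the first factor converges to minus the Busemann function. Finally, integration by parts over $\mathcal C$ gives
$$\E\langle H,2\rho\rangle=\sigma^2\,\E\sum m_\alpha\langle\alpha,2\rho\rangle\coth\alpha(H)\geq\sigma^2|2\rho|^2$$
Thus $\E|H|^2\geq\sigma^4|2\rho|^2$ on each factor, which is the inequality in (ii). \fin

\section{Connection with the generalised Mahalanobis distance}\label{sec:main}

In the following statement, $\nabla^\sigma$ is the gradient with respect to $\bar x$ for the metric $Q^\sigma$, that is, the natural gradient.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ with the following property. Let $M$ be a simply-connected symmetric space of non-positive curvature and dimension $D$. Let $\sigma>0$ and $N\geq3$, and let $\hat x$ be the barycentre of $N$ independent observations from (\ref{eq:gauss}). Then,
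\begin{equation}\label{eq:main}
\frac DN\ \leq\ \E\,d^2(\hat x,\bar x|\sigma)\ \leq\ \left(1+C\,\frac{\log N}{\sqrt N}\right)\frac DN
\end{equation}
Moreover,
\begin{equation}\label{eq:bahadur}
\E\,Q^\sigma(W,W)\leq C\,\frac{D\log^2N}{N^2}\qquad\text{where}\quad W=\exp^{-1}_{\bar x}(\hat x)-\frac1N\sum_{i=1}^N\nabla^\sigma\log p(x_i|\bar x,\sigma)
\end{equation}
\end{theorem}
\smallskip
\textbf{Remark 1\,:} the condition $N\geq3$ is necessary. If $N=2$ and $M$ is not Euclidean, the expectation in (\ref{eq:main}) tends to infinity with $\sigma$. This follows from (\ref{eq:eqlower}) in Appendix \ref{app:minimax}, and from $Q^\sigma\geq Q^\infty$. \fin

\noindent\textbf{Remark 2\,:} the proof yields a very large value of $C$. Neither this value nor the rate $N^{-1/2}\log N$ is claimed to be optimal. \fin

\noindent\textbf{Proof of Theorem \ref{th:main}\,:} all quantities are additive over the factors of $M$. On the Euclidean factor, (\ref{eq:euclid}) holds and $W=0$. It can therefore be assumed that $M$ is irreducible of non-compact type, and that $\bar x=o$.

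\noindent\textit{Proof of the lower bound in (\ref{eq:main})\,:} this is the usual Cram\'er-Rao argument. Let $L(y)$ be the likelihood ratio of $y$ against $o$. The vector $\E[L(y)\exp_y^{-1}(\hat x)]$ is fixed by the stabiliser of $y$, because $\hat x$ is equivariant. It therefore vanishes for every $y$. Take its divergence at $o$, for the metric $Q^\sigma$. Differentiation under the expectation is allowed, since $d(o,\hat x)\leq\max_id(o,x_i)$. In non-positive curvature, the divergence of $y\mapsto\exp_y^{-1}(\hat x)$ is at most $-D$. Thus,
\begin{equation}\label{eq:cr}
D\leq\E\,Q^\sigma\!\left(\nabla^\sigma\log L(o),\exp_o^{-1}(\hat x)\right)\leq\left(ND\ \E\,d^2(\hat x,o|\sigma)\right)^{1/2}
\end{equation}

\noindent\textit{Proof of the upper bound in (\ref{eq:main})\,:} the average of natural gradients in (\ref{eq:bahadur}) has mean square $Q^\sigma$-norm exactly $D/N$. The bound follows from (\ref{eq:bahadur}) by the triangle inequality.

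\noindent\textit{Proof of (\ref{eq:bahadur})\,:} this is completed in Section \ref{sec:linear}, after the preparations of Sections \ref{sec:levels} and \ref{sec:three}. \fin

\section{Weyl chambers, levels and truncation}\label{sec:levels}

In Sections \ref{sec:levels} to \ref{sec:linear} and Appendices \ref{app:distance} to \ref{app:cover}, $M$ is irreducible of non-compact type and $\bar x=o$. The letters $C,c$ denote positive absolute constants, and $C_p$ depends only on $p$. Their values may change from line to line.

Rescaling $Q$ and $\sigma^2$ by the same factor changes neither the model nor $Q^\sigma$. Accordingly, take $\langle X,Y\rangle=-\frac12\tr(\ad X\ad\theta Y)$ on $\mathfrak g$, so that $|H|^2=\sum m_\alpha\alpha(H)^2$ on $\mathfrak a$. For $X=\Ad(k)H$ with $H\in\mathcal C$, put
\begin{equation}\label{eq:norms}
\|X\|_p^p=\frac1D\sum m_\alpha\,\alpha(H)^p=\frac1{2D}\tr|\ad X|^p\qquad\quad n(H)=\sum_{\alpha(H)>0}m_\alpha
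\end{equation}
These are normalised Schatten norms, so they obey H\"older's inequality. They increase with $p$, since $\sum m_\alpha\leq D$. Also, $|X|^2=D\|X\|_2^2$, and $\|X\|_\infty$ is the operator norm of $\ad X$.

\subsection{The squared distance}

Let $x=\exp(X)\cdot o$ with $X\in\p$. The Hessian of $d^2(\cdot,x)/2$ at $o$ is the operator $A_X=\ad X\coth(\ad X)$ on $\p$, which satisfies $A_X\geq\mathrm{Id}$. For $V\in\p$, define
$$X(t)=\exp_o^{-1}(\exp(-tV)\cdot x)\qquad\quad g(t)=\tfrac12\,d^2(\exp(tV)\cdot o,x)$$
Then, $g'(t)=-\langle X(t),V\rangle$ and $\dot X(t)=-A_{X(t)}V$. The following is proved in Appendix \ref{app:distance}.

\begin{proposition}\label{prop:distance}
For $X,V\in\p$, $H,H'\in\mathcal C$ and $k\in K$,
\begin{subequations}
\begin{align}
\langle A_X\Ad(k)H,\Ad(k)H'\rangle&\geq0\label{eq:super}\\
|g'''(t)|&\leq4\|V\|_\infty\,g''(t)\label{eq:sc}\\
\|A_XV\|_2&\leq C(1+\|X\|_8)\|V\|_4\label{eq:first}\\
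\|X(1)-X+A_XV\|_2&\leq C(1+\|X\|_8+\|V\|_8)\|V\|_8^2\label{eq:second}
\end{align}
\end{subequations}
\end{proposition}

\subsection{Levels}

Let $\alpha_i$ be the simple roots, and let $\omega_i$ be the dual basis of $\mathfrak a$. Recall that $\alpha(\omega_i)\in\{0,\ldots,6\}$ for every positive root $\alpha$. The following is proved in Appendix \ref{app:roots}.

\begin{proposition}\label{prop:roots}
For any non-empty set $S$ of indices, $n(\sum_{i\in S}\omega_i)\leq8\max_{i\in S}n(\omega_i)$. In addition, $|2\rho|^2\geq D/96$, and $|\langle\alpha,2\rho\rangle|\leq2$ for each root $\alpha$.
\end{proposition}

For $j\geq0$, put $D_j=2^{-j}D$, and call $S_j=\{i:D_j/2<n(\omega_i)\leq D_j\}$ the $j$-th level. Only non-empty levels are considered, so $D_j\geq1$. The cardinality $q_j$ of $S_j$ is at most $8D_j$, by Proposition \ref{prop:roots}. Let $\mathcal G_j$ be the set of vectors $\sum_{i\in S_j}a_i\omega_i$, where the $a_i$ are non-negative integer multiples of $1/q_j$ with sum $1$. For $U\in\mathcal G_j$,
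\begin{equation}\label{eq:grid}
\#\,\mathcal G_j\leq4^{8D_j}\qquad D_j/2\leq n(U)\leq8D_j\qquad\rho(U)\geq D_j/4\qquad\|U\|_\infty\leq6\qquad|U|^2\geq D_j/32
\end{equation}
The last inequality holds because $(2\rho(U))^2\leq n(U)|U|^2$.

For $X=\Ad(k)H$ with $H\in\mathcal C$, define $T_j(X)=\sum_{i\in S_j}\alpha_i(H)$. Expanding $H$ in the basis $\omega_i$ gives
\begin{equation}\label{eq:levelsum}
\|X\|_p\leq6\sum_j2^{-j/p}\,T_j(X)
\end{equation}
Furthermore, there exist $U_j\in\mathcal G_j$ such that
\begin{equation}\label{eq:round}
H-\tfrac12\sum_jT_j(X)\,U_j\ \in\ \mathcal C
\end{equation}
Indeed, if $T_j(X)>0$, the numbers $2\alpha_i(H)/T_j(X)$, $i\in S_j$, have sum $2$. After rounding them down to multiples of $1/q_j$, their sum is at least $1$. They can then be decreased until it equals $1$.

\subsection{Truncation of the barycentre}

Write $X_i=\exp_o^{-1}(x_i)$, $\hat X=\exp_o^{-1}(\hat x)$ and $\hat T_j=T_j(\hat X)$. The barycentre minimises
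$$F(y)=\frac1{2N}\sum_{i=1}^N\left(d^2(y,x_i)-d^2(o,x_i)\right)$$

\begin{proposition}\label{prop:truncation}
For each level $j$, there exists $V\in\Ad(K)\mathcal G_j$ such that $F(\exp(tV)\cdot o)\leq0$ for $0\leq t\leq\hat T_j/2$.
\end{proposition}
\textbf{Proof\,:} let $\hat X=\Ad(k)H$ with $H\in\mathcal C$, and put $f(\cdot)=F(k\exp(\cdot)\cdot o)$ on $\mathfrak a$. By (\ref{eq:round}), both $H'=tU_j$ and $H''=H-H'$ belong to $\mathcal C$. The flat $k\exp(\mathfrak a)\cdot o$ is totally geodesic, and its translations are induced by $G$. Hence (\ref{eq:super}) gives $\partial_{H'}\partial_{H''}f\geq0$ everywhere on $\mathfrak a$. Integration over a parallelogram yields
$$f(H')-f(0)\leq f(H)-f(H'')$$
The right-hand side is non-positive because $\hat x$ minimises $F$, and $f(0)=0$. Take $V=\Ad(k)U_j$. \fin

\section{Three observations bound the error}\label{sec:three}

By irreducibility, $\E A_{X_1}=\lambda\,\mathrm{Id}$ for some $\lambda\geq1$. Integration by parts gives $D\lambda=\E|X_1|^2/\sigma^2$, so $\lambda=\sigma^2\beta^2(\sigma)$. Put
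$$s=1/\beta(\sigma)\qquad Y_i=X_i/\lambda\qquad\bar Y=\frac1N\sum_iY_i\qquad\bar A=\frac1N\sum_iA_{X_i}\qquad\Lambda=\frac1{N\lambda}\sum_i(1+\|X_i\|_8)$$
The $Y_i$ are the natural gradients in (\ref{eq:bahadur}). Thus $W=\hat X-\bar Y$, and (\ref{eq:bahadur}) is equivalent to
\begin{equation}\label{eq:goal}
\E\|W\|_2^2\leq C\,s^2\log^2N/N^2
\end{equation}
The next three propositions are proved in Appendices \ref{app:roots}, \ref{app:affinity} and \ref{app:cover}, respectively.

\begin{proposition}\label{prop:moments}
One has $c(1+\sigma^2)\leq\lambda\leq C(1+\sigma^2)$, and hence $c\min(\sigma,1)\leq s\leq C\min(\sigma,1)$. For even $p$,
\begin{equation}\label{eq:moments}
\E\|Y_1\|_p^p\leq C_p\,s^p\qquad\E\|\bar Y\|_p^p\leq C_p\,s^pN^{-p/2}\qquad\E\,\Lambda^p\leq C_p
\end{equation}
\end{proposition}

\begin{proposition}\label{prop:affinity}
If $y=k\exp(\pm H)\cdot o$ with $k\in K$ and $H\in\mathcal C$, then
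\begin{equation}\label{eq:affinity}
\E\left(\frac{p(x_1|y,\sigma)}{p(x_1|o,\sigma)}\right)^{2/5}\leq\int_{\mathcal B}\Pi(y,\xi)^{2/5}\,\nu_o(d\xi)\leq5^{n(H)}\,e^{-\frac45\rho(H)}
\end{equation}
\end{proposition}

\begin{proposition}\label{prop:cover}
Let $H\in\mathcal C$ be non-zero, $n=n(H)$ and $0<\varepsilon\leq\sqrt n$.

(i) The orbit $\Ad(K)H\subset\p$ contains an $\varepsilon\|H\|_\infty$-net, for $|\cdot|$, with at most $(C\sqrt n/\varepsilon)^n$ points.

(ii) The orbit $K\exp(H)\cdot o\subset M$ contains a $2\varepsilon$-net with at most $\left(CD/(\varepsilon\sqrt n)\right)^ne^{2\rho(H)}$ points.
\end{proposition}

Three observations are enough because $3\times\frac45>2$, so the decay in (\ref{eq:affinity}) overcomes the growth of the nets. The remaining factors are exponential in $n(H)$ rather than in $D$, which allows each level to be treated separately.

\begin{proposition}\label{prop:three}
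If $\sigma\geq1$ and $N\geq3$, then $\E\,\hat T_j^{\,p}\leq C_p(j+1)^p$ for each level $j$ and each $p\geq1$.
\end{proposition}
\textbf{Proof\,:} let $t\geq320$. By Proposition \ref{prop:moments}, outside an event of probability $C_pt^{-p-1}$, one has $N^{-1}\sum_i\|X_i\|_2\leq\sigma^2t$. In that case, $F$ is Lipschitz with constant $7\sigma^2t\sqrt D$ on the ball of centre $o$ and radius $6t\sqrt D$.

For each $U\in\mathcal G_j$, this ball contains the orbit $K\exp(tU)\cdot o$. Put $n=n(U)$, and apply Proposition \ref{prop:cover}(ii) with $\varepsilon=n/(t\sqrt D)$. The resulting net has at most $(C4^jt)^ne^{2t\rho(U)}$ points. If $\hat T_j\geq2t$, then Proposition \ref{prop:truncation} and the Lipschitz bound give $F(y)\leq14\sigma^2n$ at a point $y$ of one of these nets.

The likelihood ratio of the sample at $y$ is $\exp(-NF(y)/\sigma^2)$. For fixed $y$, Markov's inequality and (\ref{eq:affinity}) give
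$$\Prob\left(F(y)\leq14\sigma^2n\right)\leq\exp\left[N\left(8n-\tfrac45t\rho(U)\right)\right]$$
By (\ref{eq:grid}), and since $t\geq320$, the inner parenthesis is non-positive. So $N$ may be replaced by $3$. Summing over the nets and over $\mathcal G_j$,
$$\Prob(\hat T_j\geq2t)\leq C_p\,t^{-p-1}+(C4^jt)^{8D_j}e^{-tD_j/10}$$
The last term is at most $e^{-t/20}$ once $t\geq C(j+1)$. Integration in $t$ finishes the proof. \fin

\section{The linearisation of the barycentre}\label{sec:linear}

Let $J=\lceil16\log_2N\rceil$. The first step bounds the sample Hessian from below, on the levels up to $J$.

\begin{proposition}\label{prop:hessian}
There is an event $\mathcal E$, with $\Prob(\mathcal E^c)\leq CN^{-4}$, on which
\begin{equation}\label{eq:hessian}
\langle\bar AV,V\rangle\geq c\lambda D_j\qquad\text{for all }j\leq J\text{ and }V\in\Ad(K)\mathcal G_j
\end{equation}
If $\sigma<1$, then $\mathcal E$ can be taken to be the whole sample space.
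\end{proposition}
\textbf{Proof\,:} if $\sigma<1$, use $\bar A\geq\mathrm{Id}$, $\lambda\leq C$ and (\ref{eq:grid}). Let $\sigma\geq1$, and fix $V\in\Ad(K)\mathcal G_j$. Consider the function $g$ of Proposition \ref{prop:distance}, with $x=x_1$. By (\ref{eq:affinity}) and (\ref{eq:grid}), for either sign,
$$\Prob\left(g(\pm100)-g(0)\leq\sigma^2D_j\right)\leq e^{2D_j/5}\,5^{8D_j}\,e^{-20D_j}\leq e^{-4D_j}$$
On the other hand, (\ref{eq:sc}) and $\|V\|_\infty\leq6$ give $g(100)+g(-100)-2g(0)\leq Cg''(0)$. Since $\lambda\leq C\sigma^2$, there is an absolute $c_0>0$ such that $\langle A_{X_1}V,V\rangle\geq4c_0\lambda D_j$, except with probability $2e^{-4D_j}$. Each $A_{X_i}$ is positive, so $\langle\bar AV,V\rangle<2c_0\lambda D_j$ requires this to fail for at least half of the observations. Therefore,
\begin{equation}\label{eq:fixedV}
\Prob\left(\langle\bar AV,V\rangle<2c_0\lambda D_j\right)\leq2^N\left(2e^{-4D_j}\right)^{N/2}\leq e^{-ND_j/2}
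\end{equation}
By (\ref{eq:moments}), $\Lambda\leq N$ except with probability $CN^{-4}$. In that case, (\ref{eq:first}) gives, for $V,V'\in\Ad(K)\mathcal G_j$,
$$|\langle\bar AV,V\rangle-\langle\bar AV',V'\rangle|=|\langle\bar A(V+V'),V-V'\rangle|\leq C\lambda N\sqrt D\,|V-V'|$$
The right-hand side is at most $c_0\lambda D_j$ if $|V-V'|\leq c\,2^{-j}\sqrt D/N$. By Proposition \ref{prop:cover}(i) and (\ref{eq:grid}), for $j\leq J$ there is a net of this mesh in $\Ad(K)\mathcal G_j$ with at most $(CN^{17})^{8D_j}$ points. Sum (\ref{eq:fixedV}) over these nets. The total is at most $e^{-N/4}$, once $N$ exceeds an absolute constant. For smaller $N$, the proposition holds by increasing $C$. \fin

The second step obtains the rate $N^{-1/2}$ in a norm stronger than the Riemannian one.

\begin{proposition}\label{prop:rate}
For $N\geq3$ and $p\geq1$, one has $\E\left(\|\hat X\|_8^p\,\mathbf 1_{\mathcal E}\right)\leq C_p\,s^pN^{-p/2}$.
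\end{proposition}
\textbf{Proof\,:} by (\ref{eq:levelsum}) and Minkowski's inequality, it is enough to prove
\begin{equation}\label{eq:levelrate}
\left(\E\,\hat T_j^{\,p}\,\mathbf 1_{\mathcal E}\right)^{1/p}\leq C_p\,(j+1)\,2^{j/16}\,s/\sqrt N
\end{equation}
Let $V$ be given by Proposition \ref{prop:truncation}, and put $B_j=2^{j/16}\|\bar Y\|_{16}$. H\"older's inequality and (\ref{eq:grid}) give $\langle\bar Y,V\rangle\leq CD_jB_j$.

If $\sigma<1$, take $t=\hat T_j/2$. The Hessian of $F$ is everywhere at least the identity, so
$$0\geq F(\exp(tV)\cdot o)\geq-t\lambda\langle\bar Y,V\rangle+t^2|V|^2/2$$
Thus $\hat T_j\leq CB_j$, and (\ref{eq:levelrate}) follows from (\ref{eq:moments}).

If $\sigma\geq1$ and $j>J$, then (\ref{eq:levelrate}) follows from Proposition \ref{prop:three}, since $2^{j/16}\geq N$ and $s\geq c$.

If $\sigma\geq1$ and $j\leq J$, take $t=\min(\hat T_j/2,1)$. On $\mathcal E$, (\ref{eq:sc}) and (\ref{eq:hessian}) give
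$$0\geq F(\exp(tV)\cdot o)\geq-t\lambda\langle\bar Y,V\rangle+c\,t^2\lambda D_j$$
Thus $t\leq CB_j$, and $\hat T_j=t\max(2,\hat T_j)\leq C(2+\hat T_j)B_j$. Now, (\ref{eq:levelrate}) follows from the Cauchy-Schwarz inequality, Proposition \ref{prop:three} and (\ref{eq:moments}). \fin

\noindent\textbf{Proof of (\ref{eq:goal})\,:} the gradient of $F$ vanishes at $\hat x$. In the notation of Proposition \ref{prop:distance}, with $V=\hat X$, this means $\sum_iX_i(1)=0$. By (\ref{eq:second}),
\begin{equation}\label{eq:AW}
\bar AW=(\lambda-\bar A)\bar Y+R\qquad\quad\|R\|_2\leq C\lambda\,(\Lambda+\|\hat X\|_8)\|\hat X\|_8^2
\end{equation}
Expand $(\lambda-\bar A)\bar Y=N^{-2}\sum_{i,i'}(\lambda-A_{X_i})Y_{i'}$. Since $A_XX=X$, the diagonal terms contribute $(\lambda-1)\bar Y/N$. Both $\lambda-A_{X_i}$ and $Y_i$ are centred. So two off-diagonal terms are uncorrelated, unless they involve the same pair of indices. Each has mean square $\|\cdot\|_2$-norm at most $C\lambda^2s^2$, by (\ref{eq:first}) and (\ref{eq:moments}). Using Proposition \ref{prop:rate} to bound $R$, it follows that
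\begin{equation}\label{eq:AWbound}
\E\left(\|\bar AW\|_2^2\,\mathbf 1_{\mathcal E}\right)\leq C\lambda^2s^2/N^2
\end{equation}

It remains to invert $\bar A$. Write $W=\Ad(k)H$ with $H\in\mathcal C$. Split $H=H'+H''$, where $H'$ collects the terms $\alpha_i(H)\omega_i$ from the levels $j\leq J$. Expand $\langle\bar AW,W\rangle$ using (\ref{eq:round}). All terms are non-negative, by (\ref{eq:super}). On $\mathcal E$, (\ref{eq:hessian}) therefore gives
$$D\,\|\bar AW\|_2\|W\|_2\geq\langle\bar AW,W\rangle\geq c\lambda\sum_{j\leq J}D_j\,T_j(W)^2\geq\frac{c\lambda D}{J+1}\,\|H'\|_2^2$$
where the last step uses (\ref{eq:levelsum}) and the Cauchy-Schwarz inequality.

For $H''$, Proposition \ref{prop:roots} gives $n(H'')\leq4D/N^{16}$. Also, $0\leq\alpha(H'')\leq\alpha(H)$ for each positive root. By H\"older's inequality, $\|H''\|_2\leq C\|W\|_8/N$. Combining these two bounds with $\|W\|_2\leq\|H'\|_2+\|H''\|_2$,
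$$\|W\|_2\leq C(J+1)\|\bar AW\|_2/\lambda+C\|W\|_8/N\qquad\text{on }\mathcal E$$
By (\ref{eq:AWbound}), (\ref{eq:moments}) and Proposition \ref{prop:rate}, the contribution of $\mathcal E$ to (\ref{eq:goal}) is at most $Cs^2\log^2N/N^2$.

The event $\mathcal E^c$ only occurs when $\sigma\geq1$. Then, $\E\|W\|_2^4\leq C$, by (\ref{eq:levelsum}), (\ref{eq:moments}) and Proposition \ref{prop:three}. The contribution of $\mathcal E^c$ is thus at most $C\,\Prob(\mathcal E^c)^{1/2}\leq Cs^2/N^2$. This proves (\ref{eq:goal}), and completes the proof of Theorem \ref{th:main}. \fin

\section{A concrete example\,: covariance matrices}\label{sec:example}

Let $M=\mathcal P_n$, $n\geq2$, be the space of real $n\times n$ covariance matrices, with metric $Q_x(u,u)=\tr\left[(x^{-1}u)^2\right]$. It is the product of a line and of the irreducible space $S\mathcal P_n$ of matrices with unit determinant. The component of $x$ in $S\mathcal P_n$ is its shape, $x^\circ=(\det x)^{-1/n}x$.

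For $S\mathcal P_n$, one has $D=(n-1)(n+2)/2$. In terms of the logarithms $r_i$ of the eigenvalues, the roots are $(r_i-r_j)/2$, each with multiplicity one. Thus $2\rho=\frac12(n-1,n-3,\ldots,1-n)$ and $|2\rho|^2=n(n^2-1)/12$. By Theorem \ref{th:main} and Proposition \ref{prop:boundary}(ii),
\begin{equation}\label{eq:pn}
\frac{v_n}N\leq\sup_{\sigma>0}\,\E\,d^2(\hat x^\circ,\bar x^\circ)\leq\left(1+C\,\frac{\log N}{\sqrt N}\right)\frac{v_n}N\qquad\quad v_n=\frac{D^2}{|2\rho|^2}=\frac{3(n-1)(n+2)^2}{n(n+1)}
\end{equation}
for all $n\geq2$ and $N\geq3$. In comparison, the right-hand side of (\ref{eq:variance}) is at least $\sigma^4n(n^2-1)/(12N)$.

\smallskip
\noindent\textbf{Remark 3\,:} the squared distance in (\ref{eq:pn}) is a sum of $n$ squared logarithms of eigenvalues, and $v_n\sim3n$. So the barycentre of three Riemannian Gaussian matrices recovers the shape of $\bar x$ with bounded mean square error per eigenvalue, whatever the size of the matrices and whatever the scale. \fin

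\section{Arbitrary isotropic noise\,: two observations suffice}\label{sec:minimax}

Let $M$ be any symmetric space of non-compact type. Assume only that $x_1,\ldots,x_N$ are independent and isotropic about $\bar x$. Their laws are unknown and may differ. They need not have densities or moments. This covers every $G$-invariant location-scale model on $M$, in the sense of~\cite{warp}.

The loss of an estimate $y$ is $w(d(\bar x,y|\infty))$, abbreviated $w(\bar x,y)$, where $w:[0,\infty)\to[0,\infty)$ is non-decreasing and left-continuous. Estimators may be randomised. Let $R_N$ be the minimax risk, the supremum being over $\bar x$ and over the laws of the observations. Let $R_N^{\rm eq}$ be the same quantity when only $G$-equivariant estimators are allowed.

Given points $\xi_i$ of $\mathcal B$, let $\pi_\xi$ be the probability measure on $M$ with density proportional to $\prod_i\Pi(\cdot,\xi_i)$. Appendix \ref{app:minimax} shows that it exists for almost every tuple $\xi$ of three or more points. For $N\geq3$, put
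\begin{equation}\label{eq:rN}
r_N=\int_{\mathcal B^N}\left[\,\inf_{y\in M}\int_Mw(x,y)\,\pi_\xi(dx)\right]\nu_o^{\otimes N}(d\xi)
\end{equation}
and put $r_2=\sup w$.

\begin{theorem}\label{th:minimax}
Let $M$ be a symmetric space of non-compact type, of dimension $D$.

(i) For every $N\geq1$, $R_N=R^{\rm eq}_{N+1}=r_{N+1}$. These values are unchanged if the observations are restricted to be a Riemannian Gaussian sample with unknown $\sigma$.

(ii) For $N\geq2$, a minimax estimator is obtained as follows. Draw each $\xi_i$ from $\nu_{x_i}$, independently, adjoin the fixed point $\xi_0$, and return an equivariantly chosen minimiser of
$$y\longmapsto\int_Mw(x,y)\,\pi_{(\xi_0,\xi_1,\ldots,\xi_N)}(dx)$$
The law of its distance to $\bar x$ depends neither on $\bar x$ nor on the noise.

(iii) For $w(t)=t^2$ and $N\geq2$, with an absolute constant $C$,
\begin{equation}\label{eq:minimax}
\frac D{N+1}\ \leq\ R_N\ \leq\ \left(1+C\,\frac{\log N}{\sqrt N}\right)\frac D{N+1}
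\end{equation}
\end{theorem}
\textbf{Proof\,:} parts (i) and (ii) are proved in Appendix \ref{app:minimax}. For the upper bound in (iii), apply inequality (\ref{eq:eqlower}) of that appendix to the barycentre of $N+1$ observations, and use Theorem \ref{th:main} with $Q^\infty\leq Q^\sigma$. For the lower bound, the appendix shows that $r_{N+1}$ is the risk of an equivariant estimator in the boundary model, with $N+1$ observations. The argument leading to (\ref{eq:cr}) applies to it, with $\sigma=\infty$. Indeed, its risk is finite, and $\Pi$ and its derivative are locally bounded, uniformly on $\mathcal B$. \fin

\noindent\textbf{Remark 4\,:} by (\ref{eq:minimax}) and Markov's inequality, for $N\geq2$ a ball of squared radius $CD/(N\epsilon)$ for $d(\cdot,\cdot|\infty)$, centred at the minimax estimate, contains $\bar x$ with probability at least $1-\epsilon$. Taking for $w$ the indicator of $(r,\infty)$ gives the best possible confidence ball of radius $r$. By (i), no positive confidence can be guaranteed with one observation, or with two if the centre must be equivariant. \fin

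\noindent\textbf{Remark 5\,:} for $M=S\mathcal P_n$, the boundary is the manifold of complete flags in $\mathbb R^n$. A draw from $\nu_x$ is the flag spanned by successive independent centred normal vectors with covariance $x$. In the affine-invariant distance, (\ref{eq:minimax}) holds with $v_n$ in place of $D$. \fin

\appendices

\section{Proof of Proposition \ref{prop:distance}}\label{app:distance}

\noindent\textit{Proof of (\ref{eq:super})\,:} after replacing $X$ by $\Ad(k^{-1})X$, assume $k$ is the identity. The partial fraction expansion of $\coth$ gives
$$z\coth z=1+\sum_{l\geq1}\frac{2z^2}{z^2+\pi^2l^2}=1+\int_0^\infty(1-\cos uz)\,\mu(u)\,du\qquad\mu(u)=\sum_{l\geq1}2\pi l\,e^{-\pi lu}$$
Also, $\langle H,H'\rangle=\sum m_\alpha\alpha(H)\alpha(H')\geq0$. It is therefore enough to prove
\begin{equation}\label{eq:cos}
\langle\cos(u\ad X)H,H'\rangle\leq\langle H,H'\rangle
\end{equation}
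Consider the compact Lie algebra $\mathfrak u=\mathfrak k+i\p$. Extend $i\mathfrak a$ to a Cartan subalgebra of $\mathfrak u$, and order its roots compatibly with the restricted roots. Then, $iH$ and $iH'$ lie in the same closed Weyl chamber of $\mathfrak u$. For two vectors $a,b$ in such a chamber, and any inner automorphism $\phi$, the invariant scalar product satisfies $(\phi a,b)\leq(a,b)$~\cite{kostant}. Take $\phi=\exp(iu\ad X)$. This gives (\ref{eq:cos}), because $\sin(u\ad X)H$ belongs to $\mathfrak k$ and is orthogonal to $H'$. \fin

\noindent\textit{Proof of (\ref{eq:sc})\,:} introduce the symmetric operators $\bX=\ad X(t)$ and $\bV=\ad V$ on $\mathfrak g$. The map $a\cdot o\mapsto\Ad(a)\Ad(a)^{\top}$, for $a\in G$, shows that $e^{2\bX}=e^{-t\bV}e^{2\ad X}e^{-t\bV}$. For $u\in\mathbb R$, put
$$P=\left(1+e^{2(u-\bX)}\right)^{-1}\qquad R=1-P=\left(1+e^{2(\bX-u)}\right)^{-1}$$
Both operators lie between $0$ and $1$. The spectral theorem, and differentiation of the inverse defining $R$, give
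\begin{equation}\label{eq:riccati}
\bX=\int_{\mathbb R}(P-\mathbf 1_{u<0})\,du\qquad\int_{\mathbb R}2PR\,du=1\qquad\dot R=-\dot P=R\bV P+P\bV R
\end{equation}
All integrands below decay exponentially in $|u|$, locally uniformly in $t$. Since $g''=-\frac12\tr(\dot\bX\bV)$,
$$g''=\int\tr(R\bV P\bV)\,du\qquad\quad g'''=2\int\left[\tr(P\bV P\,\bV R\bV)-\tr(R\bV R\,\bV P\bV)\right]du$$
Now, $\pm P\bV P\leq\|V\|_\infty P$ and $\bV R\bV\geq0$, and the same holds with $P$ and $R$ exchanged. Each of the last two traces is thus at most $\|V\|_\infty\tr(R\bV P\bV)$ in absolute value. \fin

\noindent\textit{Proof of (\ref{eq:first}) and (\ref{eq:second})\,:} by (\ref{eq:riccati}), $\dot\bX$ is the integral of a signed sum of two products $B_1\bV B_2$, and $\ddot\bX$ is the integral of a signed sum of eight products $B_1\bV B_2\bV B_3$. Each $B_l$ is $P$ or $R$, and each product contains both.

For $u>0$, split one factor $P$ as $P\mathbf 1_{\bX\leq u/2}+P\mathbf 1_{\bX>u/2}$. The first part has operator norm at most $e^{-u}$. The second has operator norm at most $1$, and rank at most $D\min(1,(2\|X(t)\|_8/u)^8)$. Its Schatten $4$-norm, normalised as in (\ref{eq:norms}), is thus at most $\min(1,(2\|X(t)\|_8/u)^2)$. The integral of this bound over $u>0$ is $4\|X(t)\|_8$. For $u<0$, split one factor $R$ in the same way. H\"older's inequality gives
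$$\|\dot X(t)\|_2\leq C(1+\|X(t)\|_8)\|V\|_4\qquad\quad\|\ddot X(t)\|_2\leq C(1+\|X(t)\|_8)\|V\|_8^2$$
The first bound, at $t=0$, is (\ref{eq:first}). By (\ref{eq:riccati}), the derivative of $\tr\bX^8$ is $-8\tr(\bX^7\bV)$. Hence $\|X(t)\|_8\leq\|X\|_8+|t|\,\|V\|_8$, and Taylor's formula gives (\ref{eq:second}). \fin

\section{Proof of Propositions \ref{prop:roots} and \ref{prop:moments}}\label{app:roots}

\noindent\textbf{Proof of Proposition \ref{prop:roots}\,:} the function $n$ is subadditive on $\mathcal C$, so the first claim is clear in rank at most $8$. In rank $r>8$, the root system is classical. Number its simple roots in the usual way.

In type $A_r$, all roots have the same multiplicity $m$, and $n(\omega_l)=ml(r+1-l)$. If $l\leq(r+1)/2$, then $n(\omega_1+\cdots+\omega_l)\leq mlr\leq2n(\omega_l)$. Apply this to the largest index of $S$ in the first half of the diagram, and argue symmetrically in the second half. This gives the claim with constant $4$.

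In types $B_r$, $C_r$, $BC_r$ and $D_r$, let $l\leq r-2$. The positive roots which vanish on $\omega_l$, but not on $\omega_1+\cdots+\omega_l$, are the $e_a-e_b$ with $a<b\leq l$. Each has the same multiplicity as $e_a+e_b$, which does not vanish on $\omega_l$. So again $n(\omega_1+\cdots+\omega_l)\leq2n(\omega_l)$. Treating the last two indices by subadditivity gives the claim with constant $4$.

Next, $\sum m_\alpha=D-r\geq D/2$. By the first claim, some $\omega_i$ has $n(\omega_i)\geq D/16$. Since $|\omega_i|^2\leq6\cdot2\rho(\omega_i)$,
$$|2\rho|^2\geq(2\rho(\omega_i))^2/|\omega_i|^2\geq n(\omega_i)/6\geq D/96$$
Finally, if $\gamma$ is a root, the numbers $2\langle\alpha,\gamma\rangle/|\gamma|^2$ are integers. Therefore,
$$|\langle2\rho,\gamma\rangle|\leq\sum m_\alpha|\langle\alpha,\gamma\rangle|\leq\frac2{|\gamma|^2}\sum m_\alpha\langle\alpha,\gamma\rangle^2=2$$
as required. \fin

\noindent\textbf{Proof of Proposition \ref{prop:moments}\,:} let $p\geq4$ be even. The convex polynomial $\varphi(X)=D\|X\|_p^p/p$ on $\p$ defines a function on $M$, through $\exp_o$. Integration by parts gives $D\,\E\|X_1\|_p^p=\sigma^2\,\E\,\Delta\varphi$. In the interior of $\mathcal C$,
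$$\Delta\varphi=\Delta_{\mathfrak a}\varphi+\sum m_\alpha\coth\alpha(H)\,\langle\alpha,\nabla\varphi\rangle$$
The Euclidean Laplacian $\Delta_\p\varphi$ has the same expression, with $1/\alpha(H)$ in place of $\coth\alpha(H)$. Convexity and Weyl invariance imply $\langle\alpha,\nabla\varphi\rangle\geq0$. Since $\coth z\leq1+1/z$ for $z>0$, and $\nabla\varphi=\sum m_\alpha\alpha(H)^{p-1}\alpha$, Proposition \ref{prop:roots} gives
$$\Delta\varphi\leq\Delta_\p\varphi+\langle2\rho,\nabla\varphi\rangle\leq\Delta_\p\varphi+2D\|X\|_{p-1}^{p-1}$$
Let $\mathbf E_l=\ad e_l$, for an orthonormal basis $e_l$ of $\p$, and let $\bX=\ad X$. The Casimir operator of the Killing form is the identity on $\mathfrak g$, so $\sum_l\mathbf E_l^2\leq2$. Therefore,
$$\Delta_\p\varphi=\frac12\sum_l\sum_{a+b=p-2}\tr(\bX^a\mathbf E_l\bX^b\mathbf E_l)\leq\frac{p-1}2\sum_l\tr(\bX^{p-2}\mathbf E_l^2)\leq2(p-1)D\|X\|_{p-2}^{p-2}$$
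The first inequality is Young's inequality, applied in an eigenbasis of $\bX$. It follows that $z=(\E\|X_1\|_p^p)^{1/p}$ satisfies $z^2\leq2\sigma^2(z+p-1)$. Hence $z\leq2\sigma^2+\sigma\sqrt{2p}$.

In particular, $\lambda=\E\|X_1\|_2^2/\sigma^2\leq C(1+\sigma^2)$. Also $\lambda\geq1$, and $\lambda\geq\sigma^2/96$ by Propositions \ref{prop:boundary}(ii) and \ref{prop:roots}. Since $s=\sigma/\sqrt\lambda$, this proves the bounds on $\lambda$, $s$, $Y_1$ and $\Lambda$.

For $\bar Y$, expand $\E\tr(\sum_i\ad Y_i)^p$. The $Y_i$ are centred, so only terms in which no index occurs exactly once survive. There are at most $C_pN^{p/2}$ of these. By H\"older's inequality, each is at most $\E\tr(\ad Y_1)^p$. \fin

\section{Proof of Proposition \ref{prop:affinity}}\label{app:affinity}

Draw $\xi$ from $\nu_{x_1}$. By Proposition \ref{prop:boundary}(i), $\Pi(y,\xi)$ is the conditional expectation of the likelihood ratio of $x_1$, given $\xi$. Jensen's inequality gives the first part of (\ref{eq:affinity}).

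The vector $-H$ is $K$-conjugate to an element of $\mathcal C$ with the same values of $\rho$ and $n$ as $H$. So it is enough to take $y=a^{-1}\cdot o$, where $a=\exp H$. Put $\bar{\mathsf N}=\theta\mathsf N$, and write $h=\rho\circ\Iw$. In the open cell $\bar{\mathsf N}\cdot\xi_0$, the measure $\nu_o$ is proportional to $e^{-2h(v)}dv$. Then, (\ref{eq:poisson}) gives (\cite{gga}, Chapter IV, \S6)
\begin{equation}\label{eq:nbar}
\int\Pi(y,\xi)^{2/5}\,\nu_o(d\xi)=e^{-\frac45\rho(H)}\ \frac{\int_{\bar{\mathsf N}}e^{-\frac45h(ava^{-1})}\,e^{-\frac65h(v)}\,dv}{\int_{\bar{\mathsf N}}e^{-2h(v)}\,dv}
\end{equation}
Factor $v=v_1v_0$, with $v_1\in\bar{\mathsf N}_1$ and $v_0\in\bar{\mathsf N}_0$. These are the subgroups attached to the roots with $\alpha(H)>0$ and with $\alpha(H)=0$, respectively. Then, $dv=dv_1dv_0$.

Harish-Chandra's inequality states that $h(ava^{-1})\leq h(v)$ for $a\in\exp\mathcal C$ and $v\in\bar{\mathsf N}$ (same reference). Since $a^lva^{-l}\to v_0$ as $l\to\infty$, it implies $h(ava^{-1})\geq h(v_0)$. Moreover, if $k_0$ is the $K$-component of $v_0$, then
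$$h(v_1v_0)=h(k_0^{-1}v_1k_0)+h(v_0)$$
Here, $k_0$ centralises $H$, so conjugation by $k_0$ preserves $\bar{\mathsf N}_1$ and its Haar measure. After these substitutions, the integral of $e^{-2h(v_0)}$ cancels from the fraction in (\ref{eq:nbar}). This fraction is therefore at most $I(1/5)/I(1)$, where $I(u)=\int_{\bar{\mathsf N}_1}e^{-(1+u)h(v_1)}dv_1$.

The positive roots with $\alpha(H)>0$ form the inversion set of an element of the Weyl group. For $u>0$, the Gindikin-Karpelevich formula (\cite{gk}; see also \cite{gga}, Chapter IV, \S6) reads
$$I(u)=\mathrm{const}\prod_{\alpha(H)>0}\mathrm B\left(\frac{m_\alpha}2\,,\ \frac{m_{\alpha/2}}4+u\,\frac{\langle\rho,\alpha\rangle}{\langle\alpha,\alpha\rangle}\right)$$
where $\mathrm B$ is Euler's beta function, and $m_{\alpha/2}=0$ if $\alpha/2$ is not a root. The beta function decreases in its second argument, and
$$\mathrm B(b,z/5)=5\int_0^\infty e^{-zt}(1-e^{-5t})^{b-1}dt\leq5^{\max(b,1)}\,\mathrm B(b,z)$$
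Hence each root contributes at most $5^{m_\alpha}$ to $I(1/5)/I(1)$. \fin

\section{Proof of Proposition \ref{prop:cover}}\label{app:cover}

Let $K_H$ be the centraliser of $H$ in $K$. Give the $n$-dimensional manifold $K/K_H$ the normal homogeneous metric induced by $\langle\cdot,\cdot\rangle$. This has non-negative curvature. The first step is to show
\begin{equation}\label{eq:diam}
\operatorname{diam}(K/K_H)\leq18\sqrt n
\end{equation}
Let $\mathfrak l$ be the centraliser of $H$ in $\mathfrak g$. A minimising geodesic from the base point has the form $\exp(tZ)K_H$, $t\in[0,1]$, with $Z\in\mathfrak k\cap\mathfrak l^\perp$. Then, $Z$ has least norm among the $Z'\in\mathfrak k$ with $\exp Z'=\exp Z$.

Choose a $\theta$-stable Cartan subalgebra of $\mathfrak u=\mathfrak k+i\p$ containing $Z$. Let $\gamma$ be one of its roots, regarded as a real linear form, and put $v_\gamma=4\pi\gamma/|\gamma|^2$, so that $\exp(\ad v_\gamma)=1$. The vector $v=v_\gamma+\theta v_\gamma$ belongs to $\mathfrak k$ and commutes with $Z$. Since $G$ has trivial centre, $\exp v$ is the identity. Minimality gives $|Z\pm v|\geq|Z|$. Therefore,
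$$4|\langle Z,v_\gamma\rangle|=2|\langle Z,v\rangle|\leq|v|^2\leq4|v_\gamma|^2$$
that is, $|\gamma(Z)|\leq4\pi$. Moreover, $[Z,\mathfrak l]\subset\mathfrak l^\perp$ and $\dim\mathfrak l^\perp=2n$, so $\ad Z$ has rank at most $4n$. Thus $|Z|^2\leq32\pi^2n$, which proves (\ref{eq:diam}).

\smallskip
\noindent\textit{Proof of (i)\,:} by (\ref{eq:diam}) and the Bishop-Gromov inequality, $K/K_H$ has an $\varepsilon$-net with at most $(36\sqrt n/\varepsilon)^n$ points. The map $kK_H\mapsto\Ad(k)H$ is Lipschitz with constant $\|H\|_\infty$. \fin

\noindent\textit{Proof of (ii)\,:} the submanifold $M_H=\exp(\mathfrak l\cap\p)\cdot o$ is totally geodesic and homogeneous, and has codimension $n$. Its tangent space at $\exp(H)\cdot o$ is the normal space of the orbit. Let $b(\varepsilon)$ be the volume of a ball of radius $\varepsilon$ in $M_H$, and let $\kappa_n$ be the volume of the Euclidean unit ball in dimension $n$.

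Each point within distance $\varepsilon$ of the orbit is $k\exp(H+Z)\cdot o$, with $Z\in\mathfrak l\cap\p$ and $|Z|\leq\varepsilon$. Up to conjugation by $K_H$, one may take $Z\in\mathfrak a$. The Jacobian of the map $K\times_{K_H}M_H\to M$ at this point is
$$\prod_{\alpha(H)>0}|\sinh\alpha(H+Z)|^{m_\alpha}\leq e^{2\rho(H)+\sqrt n\,|Z|}\leq e^{2\rho(H)+n}$$
By (\ref{eq:diam}) and Bishop's inequality, the $\varepsilon$-neighbourhood of the orbit thus has volume at most
\begin{equation}\label{eq:tube}
\kappa_n(18\sqrt n)^n\,e^{2\rho(H)+n}\,b(\varepsilon)
\end{equation}
Put $\delta=n/(2D)$. In exponential coordinates, the volume density of $M_H$ is $\prod_{\alpha(H)=0}(\sinh\alpha(Z)/\alpha(Z))^{m_\alpha}$. The function $\log(\sinh z/z)$ is $1$-Lipschitz, so a change of scale gives
$$b(\varepsilon)\leq(1-\delta)^{-D}e^{\delta\varepsilon\sqrt D}\,b((1-\delta)\varepsilon)\leq e^{2n}\,b((1-\delta)\varepsilon)$$
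In non-positive curvature, the normal exponential map of $M_H$ is a diffeomorphism with Jacobian at least $1$. A ball of radius $\varepsilon$ in $M$ therefore has volume at least
\begin{equation}\label{eq:ball}
\kappa_n(\delta\varepsilon)^n\,b((1-\delta)\varepsilon)\geq\kappa_n(\delta\varepsilon)^ne^{-2n}\,b(\varepsilon)
\end{equation}
A maximal $2\varepsilon$-separated subset of the orbit is a $2\varepsilon$-net. Its cardinality is at most the ratio of (\ref{eq:tube}) to (\ref{eq:ball}). \fin

\section{Proof of Theorem \ref{th:minimax}, parts (i) and (ii)}\label{app:minimax}

For $\xi\in\mathcal B^N$, put $L(x)=\prod_{i=1}^N\Pi(x,\xi_i)$. Unless otherwise stated, $\xi$ has law $\nu_o^{\otimes N}$. Let $\bar M=M\cup\{\infty\}$ be the one-point compactification, and put $w(x,\infty)=\sup w$. Then, $w(x,\cdot)$ is lower semicontinuous on $\bar M$.

\smallskip
\noindent\textit{Integrability of $L$\,:} let $N\geq3$, and $x=k\exp(H)\cdot o$. Applying (\ref{eq:affinity}) to each irreducible factor shows that $\E L(x)^{2/5}$ is at most a constant times $e^{-12\rho(H)/5}$. The volume density is at most a constant times $e^{2\rho(H)}$. Thus $L^{2/5}$ is almost surely integrable. Since $\log L$ is Lipschitz, $L$ then tends to zero at infinity and is integrable. So $\pi_\xi$ exists, and depends equivariantly on $\xi$.

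If $N=2$, then $\xi$ is almost surely a translate of $(\xi_0,w_0\cdot\xi_0)$, where $w_0$ is the longest element of the Weyl group. For that pair, $w_0\rho=-\rho$ implies that $L$ is $\mathsf A$-invariant, and that the concave function $\log L$ has a critical point at $o$. Hence, for $N=2$, $L$ is almost surely bounded and has infinite integral.

\smallskip
\noindent\textit{Equivariant laws\,:} let $\mathsf P$ be a probability law of $(\xi,y)$ on $\mathcal B^N\times\bar M$, with first marginal $\nu_o^{\otimes N}$. Call it equivariant if $g_*\mathsf P=L(g\cdot o)\,\mathsf P$ for all $g\in G$. Any equivariant estimator in the boundary model defines such a law.

Since $G$ is unimodular, $\int T(o,x)dx=\int T(x,o)dx$ for any non-negative $G$-invariant function $T$ on $M\times M$. For $N\geq3$, apply this to
$$T(x,x')=\int L(x)\,\frac{L(x')}{\int_ML}\,w(x',y)\,d\mathsf P$$
The result is
\begin{equation}\label{eq:pitman}
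\int w(o,y)\,d\mathsf P=\int\!\!\int w(x,y)\,\pi_\xi(dx)\,d\mathsf P\ \geq\ r_N
\end{equation}
For $N=2$, replace $\int_ML$ by $\max L$, and $w(x',y)$ by the indicator of $d(x',y)\leq r$. Then, $\int T(o,x)dx$ is at most the volume of a ball of radius $r$. However, $\int T(x,o)dx$ is infinite unless $\mathsf P(d(o,y)\leq r)=0$. So $y=\infty$ almost surely, and $\int w(o,y)\,d\mathsf P=r_2$.

\smallskip
\noindent\textit{Upper bounds\,:} let $N\geq3$. The infimum in (\ref{eq:rN}) is attained in $M$, since the function to be minimised is lower semicontinuous on $\bar M$ and takes its largest value at $\infty$. There is a Borel choice $y(\xi)$ of minimiser~\cite{brown}. To make it equivariant, let $m(\xi)$ be the circumcentre of the compact set where $L$ is maximal. Choose $g$ uniformly in the coset $\{g:g\cdot o=m(\xi)\}$, and return $g\cdot y(g^{-1}\cdot\xi)$. By (\ref{eq:pitman}), this estimator has risk $r_N$ in the boundary model. Composing it with the draws $\xi_i\sim\nu_{x_i}$, Proposition \ref{prop:boundary}(i) gives $R_N^{\rm eq}\leq r_N$.

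Now let $N\geq2$, and apply the estimator for $N+1$ boundary points to $(\xi_0,\xi_1,\ldots,\xi_N)$. The stabiliser of $\bar x$ acts transitively on $\mathcal B$, and preserves the law $\nu_{\bar x}^{\otimes N}$ of $(\xi_1,\ldots,\xi_N)$. So the estimator is almost surely defined, and its distance to $\bar x$ has the same law as if $\xi_0$ had also been drawn from $\nu_{\bar x}$. This proves $R_N\leq r_{N+1}$ and the last assertion of (ii). The bounds $R_1\leq r_2$ and $R_2^{\rm eq}\leq r_2$ are trivial.

\smallskip
\noindent\textit{Lower bound for equivariant estimators\,:} the claim is that, for $N\geq2$, any equivariant estimator $y$ applied to a Riemannian Gaussian sample satisfies
\begin{equation}\label{eq:eqlower}
\liminf_{\sigma\to\infty}\ \E\,w(\bar x,y)\geq r_N
\end{equation}
Take $\bar x=o$. Let $\mathcal F$ be the space of continuous functions on $M$ which vanish at $o$, with the topology of locally uniform convergence. The group $G$ acts continuously on $\mathcal F$, by $(gf)(x)=f(g^{-1}\cdot x)-f(g^{-1}\cdot o)$. The map $\xi\mapsto\log\Pi(\cdot,\xi)$ is an equivariant embedding of $\mathcal B$ into $\mathcal F$.

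Let $f_i\in\mathcal F$ be the log-likelihood ratio of $x_i$, and let $\mathsf P_\sigma$ be the law of $(f_1,\ldots,f_N,y)$ on $\mathcal F^N\times\bar M$. Equivariance gives
$$g_*\mathsf P_\sigma=e^{\sum_if_i(g\cdot o)}\,\mathsf P_\sigma$$
By Proposition \ref{prop:boundary}(iii), any sequence $\sigma\to\infty$ has a subsequence along which $\mathsf P_\sigma$ converges weakly to a law $\mathsf P$ on $\mathcal B^N\times\bar M$, with first marginal $\nu_o^{\otimes N}$. The displayed relation passes to the limit, when tested against bounded continuous functions which vanish for large values of $\sum_if_i(g\cdot o)$. So $\mathsf P$ is equivariant. Lower semicontinuity of the loss, together with (\ref{eq:pitman}) or its counterpart for $N=2$, gives (\ref{eq:eqlower}).

\smallskip
\noindent\textit{Lower bound for all estimators\,:} let $\tau$ be a compactly supported prior on $M$. By Proposition \ref{prop:boundary}(iii) and Fatou's lemma, the lower limit of the Gaussian Bayes risk, as $\sigma\to\infty$, is at least
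$$b(\tau)=\E\,\inf_y\int w(x,y)L(x)\,\tau(dx)$$
which is the Bayes risk in the boundary model. It remains to show $\sup_\tau b(\tau)\geq r_{N+1}$.

Identify $M$ with the solvable group $\mathsf S=\mathsf{NA}$, which fixes $\xi_0$. The measure $\Pi(x,\xi_0)dx$ is a right Haar measure on $\mathsf S$. Let $U\subset\mathsf S$ be a compact neighbourhood of the identity, and let $\epsilon>0$. Since $\mathsf S$ is amenable, there is a compact set $\Omega_0$ of positive measure such that $\Omega=\Omega_0U$ has right Haar measure at most $1+\epsilon$ times that of $\Omega_0$~\cite{eg}. Let $\tau$ be normalised right Haar measure on $\Omega$, and put $L^+=\Pi(\cdot,\xi_0)L$.

The Bayes risk is the expectation of the least posterior loss. Condition on the true parameter $z\in\mathsf S$, and translate by $z^{-1}$. This gives
\begin{equation}\label{eq:bayes}
b(\tau)=\int\E\left[\,\inf_y\frac{\int_{z^{-1}\Omega}w(x,y)L^+(x)\,dx}{\int_{z^{-1}\Omega}L^+(x)\,dx}\right]\tau(dz)
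\end{equation}
With $\tau$-probability at least $1/(1+\epsilon)$, one has $z^{-1}\Omega\supset U$.

If $N\geq2$, the bracket in (\ref{eq:bayes}) is then at least $\inf_y\int_Uw(x,y)\,\pi_{(\xi_0,\xi)}(dx)$. As $U$ increases to $\mathsf S$, this increases to the corresponding infimum with $U$ replaced by $M$. Indeed, the functions of $y$ involved are lower semicontinuous on the compact space $\bar M$, and increase with $U$. The expectation of the limit is $r_{N+1}$, by $K$-invariance.

If $N=1$, let $v(r)$ be the volume of a ball of radius $r$ for $d(\cdot,\cdot|\infty)$. The bracket is then at least
$$w(r)\left(1-\frac{v(r)\max L^+}{\int_UL^+}\right)_+$$
This increases to $w(r)$, because $L^+$ is bounded and has infinite integral, and $r$ is arbitrary.

In both cases, $\sup_\tau b(\tau)\geq r_{N+1}$. Both lower bounds used only Riemannian Gaussian samples. Together with the upper bounds, they prove (i) and (ii). \fin

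\end{document}
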